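# The exchange rate between depth and width for braided interpolation in planar neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the known algorithms that interpolate a finite dataset with a ReLU neural ODE, the width $p$ and the depth $L+1$ compensate each other through their product. In the plane, the trajectories of the data also form a braid, and we ask what it costs to prescribe it. For $N\ge3$ fixed inputs and targets and $L\ge1$ switches, we prove that the least width that realizes all braids with at most $n$ crossings is
$$\Theta\big(\varphi^{\,n/(2(L+1))}\big),\qquad \varphi=\tfrac{1+\sqrt5}{2},$$
with constants independent of $n$ and $L$. The relevant resource is therefore $(L+1)\log p$. The same law holds for the $n$-th power of any pseudo-Anosov braid, with its dilatation in place of $\varphi$. We also obtain an exponential depth separation for uniform approximation by planar neural ODEs. No bound is imposed on the weights.

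**Keywords:** Neural ODEs, Depth, Width, Simultaneous controllability, Braids, Depth separation

## 1. Introduction

Residual networks are Euler discretizations of neural ordinary differential equations (neural ODEs). With the ReLU activation, these take the form
$$\dot{\mathbf x}=\sum_{i=1}^p\mathbf w_i(t)\,\big(\mathbf a_i(t)\cdot\mathbf x+b_i(t)\big)_+,\qquad \mathbf x\in\mathbb R^d,\quad t\in(0,T).\tag{1.1}$$
We take the controls to be piecewise constant with at most $L$ switches. The model has width $p\ge1$, depth $L+1$ and $\kappa=(L+1)p(2d+1)$ parameters. Its flow is denoted by $\Phi_t$.

Building on [2], Álvarez-López, Hadj Slimane and Zuazua [1] showed that, for $d\ge2$, any $N$ distinct inputs can be driven to any $N$ distinct targets with $L=2\lceil N/p\rceil-1$. Doubling the width thus halves the depth. Exact interpolation has since been obtained for a semi-autonomous model of width $2N$ [3], and with no switches at all [4]. The number of switches with which a narrow model imitates a wide one is estimated in [5].

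These interpolation results prescribe only where the points end. For $d\ge3$, all collision-free motions with given inputs and targets are homotopic. For $d=2$ there are infinitely many classes, because trajectories can wind around each other. The two-step algorithm of [1] selects one very simple class. When the data are observed trajectories, the class is not free: a model that matches their endpoints, and tracks them within less than half of their minimal separation, must reproduce it.

We therefore ask whether depth and width remain exchangeable when this class is part of the data. They do, but at a very different rate: halving the depth requires *squaring* the width. We determine the optimal width up to a constant factor.

Exponential advantages of depth are classical for feedforward networks. There they follow from bounds on the number of oscillations [6], or on the topological entropy [7], in terms of the architecture. Such bounds are false for (1.1), where three neurons and one switch already produce arbitrarily large entropy (Remark 1). The obstruction to uniform approximation in [4] concerns $L=0$. We know of no earlier exponential separation for (1.1) that allows both switches and arbitrary weights.

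The closest work in geometry uses braids and the curve complex to bound from below the number of autonomous *Hamiltonian* flows needed to compose a given map; see Brandenbursky and Marcinkowski [8] and the references there. That method relies on area preservation, without which conjugation-invariant norms on the compactly supported diffeomorphisms of the plane are bounded [9]. Braids are also a standard tool in fluid mixing [10], where the extremal role of the golden ratio was found [11, 12].

### 1.1. Roadmap

Section 2 states the results, first for interpolation and then for uniform approximation. Section 3 discusses them and lists open questions. Section 4 contains the proofs.

### 1.2. Notation

- From now on $d=2$. A *configuration* is a set of $N$ points of $\mathbb R^2$.
- A *route* from a configuration $X$ to a configuration $Y$ is a homotopy class, with fixed ends, of paths of configurations from $X$ to $Y$. Routes are concatenated from left to right.
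- A *braid* at $X$ is a route from $X$ to itself. It is *pure* if every point returns to its own position.
- We order $X$ along a generic direction, and denote by $\sigma_i$ the half-turn that exchanges the $i$-th and $(i+1)$-th points about the segment joining them. The *crossing number* $|\beta|$ is the length of a shortest word for $\beta$ in the generators $\sigma_i^{\pm1}$.
- $\lambda(\beta)\ge1$ is the *dilatation* of $\beta$, so that $\log\lambda(\beta)$ is its topological entropy. See Section 4.1.

## 2. Main results

### 2.1. Simultaneous control along a prescribed route

Fix $N\ge3$, $T>0$, configurations $X$ and $Y$, and a reference route $\omega$ from $X$ to $Y$. This route pairs each input with a target, and so defines a dataset. Every route from $X$ to $Y$ equals $\beta\omega$ for a unique braid $\beta$. It defines the same dataset exactly when $\beta$ is pure.

**Problem-Definition.** A control *realizes* a route if the path $t\mapsto\Phi_t(X)$, $t\in[0,T]$, belongs to it. In particular, the targets are reached exactly. Find the least width $p(\beta,L)$ with which $\beta\omega$ can be realized using at most $L$ switches.

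We call $L$ *admissible* if $L\ge1$, or if $L=0$ and $X\cap Y=\emptyset$.

**Theorem 1.** *There is a constant $C=C(X,Y,\omega)\ge1$ such that, for all $n\ge1$ and all admissible $L$,*
$$C^{-1}\varphi^{\frac{n}{2(L+1)}}\ \le\ \max_{|\beta|\le n}p(\beta,L)\ \le\ C\,\varphi^{\frac{n}{2(L+1)}}.\tag{2.1}$$
*The same holds if the maximum is restricted to pure braids.*

We outline the two halves of the proof. For the upper bound, the braid is cut into $2(L+1)$ blocks. In each layer the points travel along disjoint arcs, which encode one block near their starting points and another near their ends. A bounded number of neurons per straight edge suffices to follow such arcs. For the lower bound, we record the progress of a braid through its action on closed curves. We show that one layer makes progress at most $2\log p+O(1)$, however long it runs.

Solving (2.1) for the depth gives the optimal design.

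**Corollary 2.** *Let $D(n,p)$ be the least depth $L+1\ge2$ with which width $p$ realizes every route $\beta\omega$ with $|\beta|\le n$. With $C$ as in Theorem 1 and $p>C$,*
$$\frac{n\log\varphi}{2\log(Cp)}\le D(n,p)\le 2+\frac{n\log\varphi}{2\log(p/C)}.$$
*For $2C\le p\le2^n$, the number of parameters $\kappa=5pD(n,p)$ is therefore of order $np/\log p$.*

The exchange rate can also be computed for the iterates of each individual braid.

**Theorem 3.** *Let $\beta$ be a braid at $X$, let $\lambda=\lambda(\beta)$, and let $\eta>0$. There are constants $C$ and $C_\eta$, depending also on $X,Y,\omega,\beta$, such that for all $n\ge1$ and all admissible $L$,*
$$C^{-1}\lambda^{\frac{n}{2(L+1)}}\ \le\ p(\beta^n,L)\ \le\ C_\eta\,(\lambda+\eta)^{\frac{n}{2(L+1)}}.$$
*If $\beta$ is pseudo-Anosov, one can take $\eta=0$. In particular, for every braid and every admissible $L$,*
$$\lim_{n\to\infty}\frac{\log p(\beta^n,L)}{n}=\frac{\log\lambda(\beta)}{2(L+1)}.$$

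**Remark 1.** The constant in the lower bound must depend on $\beta$. Take three collinear points. Choose three linearly independent affine functions that are positive on the closed disc whose diameter joins the first two points, and negative at the third. The corresponding neurons can produce any affine field on that disc while the third point stays at rest. A fast rotation then realizes $\sigma_1^m$ for any $m$. Hence $p=3$ and $L=1$ realize $\sigma_1^m\sigma_2^{-m}$, whose dilatation exceeds $m^2$.

### 2.2. Uniform approximation

The obstruction persists when the route is free and only the final map is observed, provided that it is observed on a whole square.

**Theorem 4.** *Let $Q=[-3,3]^2$. There are an absolute constant $C$ and a homeomorphism $F$ of $\mathbb R^2$ with $F(Q)\subset Q$ such that, for every $n\ge1$:*

1. *The iterate $F^n$ is the flow map of (1.1) for a control of width $1$ with at most $Cn$ switches.*
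2. *If a control of width $p$ with $L\ge0$ switches satisfies $\sup_Q|\Phi_T-F^n|<1/10$, then $p\ge C^{-1}\varphi^{\,n/(L+1)}$.*

**Remark 2.** The lower bounds use only that the field of each layer is globally Lipschitz and is piecewise affine, with at most $p$ breakpoints, on every line. They therefore apply to fields given by ReLU networks with $k$ hidden layers of width $p$, after replacing $p$ by $(p+1)^k$.

## 3. Discussion

### 3.1. Conclusions

One switch suffices to realize any route in the plane, so width can always replace depth. For a route with $n$ crossings, however, the width needed at fixed depth is exponential in $n$ in the worst case, whereas $O(n)$ layers of bounded width always suffice. Three points are enough to see this. Larger weights, longer horizons and compression do not remove the gap.

### 3.2. Open questions

1. **Dependence on $N$.** Our constants depend on the data. Is there one formula that contains both (2.1) and the scaling $N/p$ of [1]?
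2. **Size of the controls.** Our construction uses large weights. How small can they be at the optimal width?
3. **Optimality in Theorem 4.** We prove no matching upper bound for uniform approximation. What is the optimal exponent?

## 4. Proofs

### 4.1. Basic topology

We regard $X\cup\{\infty\}$ as a set of marked points of the sphere $\mathbb S^2$. A simple closed curve in $\mathbb R^2\setminus X$ is *essential* if it encloses between $2$ and $N-1$ points of $X$. Homotopic essential curves are isotopic, and $i(c,c')$ denotes their geometric intersection number. Every configuration with $N\ge3$ has an essential triangle, since some half-plane contains exactly two of its points.

We use four standard facts.

**(T1) Routes and homeomorphisms** [13, Ch. 9]. Each route $\omega$ from $X$ is traced by a compactly supported isotopy from the identity to a homeomorphism $g_\omega$. Any isotopy of the plane that starts at the identity and traces $\omega$ ends at a map isotopic to $g_\omega$ relative to $X$. For a braid, the isotopy can be supported in any closed topological disc containing $X$ in its interior.

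**(T2) The Artin action** [13, Ch. 9]. Through $g_\beta$, a braid acts on the free group $\pi_1(\mathbb R^2\setminus X)$, with the base point far away. There is a basis $u_1,\dots,u_N$, where $u_j$ surrounds the first $j$ points, in which $\sigma_i^{\pm1}$ fixes $u_j$ for $j\ne i$ and
$$\sigma_i^{\pm1}(u_i)=u_{i\pm1}\,u_i^{-1}\,u_{i\mp1},\qquad u_0=1.\tag{4.1}$$
Let $\|\beta\|$ be the largest length of the reduced words $\beta^{\pm1}(u_j)$. A change of basis alters this quantity by a bounded factor. So does transport $\beta\mapsto\omega^{-1}\beta\omega$ along a fixed route, since it conjugates the action by $g_\omega$.

**(T3) Dilatation** [13, 14, 16]. For some $k\ge1$, the map $g_\beta^k$ fixes $X$ pointwise and, up to isotopy, preserves each piece of a decomposition of the marked sphere along disjoint curves. On each piece it is isotopic to the identity or to a pseudo-Anosov map. The largest stretch factor of a piece is $\lambda(\beta)^k$, with $\lambda(\beta)=1$ if no piece is pseudo-Anosov.

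One has $\|\beta^n\|^{1/n}\to\lambda(\beta)$. If $\beta$ is pseudo-Anosov, then $\|\beta^n\|=O(\lambda(\beta)^n)$. Indeed, the $n$-th iterate of a train-track map for $\beta^{\pm1}$ sends edges to paths of that length, and moving the base point adds a geometric sum. The braid $\sigma_1\sigma_2^{-1}$ has dilatation $\varphi^2$ for every $N\ge3$, and it is pseudo-Anosov for $N=3$.

**(T4) Measured foliations** [14, 15]. The intersection number extends continuously and homogeneously to the cone of measured foliations, whose projectivization is compact. A pseudo-Anosov map $f$ with stretch factor $\lambda$ has foliations $\mathcal F^\pm$ with $f\mathcal F^\pm=\lambda^{\pm1}\mathcal F^\pm$ and $i(\mathcal F^+,\mathcal F^-)>0$. Moreover, $i(\mathcal G,\mathcal F^\pm)=0$ exactly when $\mathcal G$ is a multiple of $\mathcal F^\pm$. This never happens for an essential curve.

### 4.2. Basic dynamics

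We first build an autonomous field that follows prescribed arcs. The difficulty is that neurons assigned to one edge act along a whole line, and that line may cross many other edges.

**Lemma 5.** *Let $\gamma_1,\dots,\gamma_N$ be disjoint simple arcs from $X$ to $Y$, made of alternately horizontal and vertical edges, $E$ in total. Suppose that the lines containing the edges, and the $N$ lines through the targets perpendicular to the last edges, are all distinct. Then a constant control of width $14E+6N$ realizes the route defined by these arcs.*

*Proof.* Append to each arc a *stop edge* of length zero at its target, perpendicular to the last edge. Choose $\delta>0$ so that any two abscissas of vertices, and any two ordinates, are equal or differ by at least $100\delta$. The closed $10\delta$-neighborhoods of the arcs in the maximum norm are then disjoint discs. Call their union $\Omega$.

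For an edge $e$ of length $\ell_e$, let $\boldsymbol\tau_e$ be its unit direction and $\boldsymbol\nu_e$ a unit normal. If $e$ has a predecessor, take $\boldsymbol\nu_e$ to be the direction of that predecessor. Let $(s_e,r_e)$ be the coordinates in this frame, with origin at the start of $e$.

**Step 1: the field.** Define two continuous piecewise affine functions.

- $\chi_e$ is the trapezoid equal to $1$ on $[-10\delta,\ell_e-\delta/2]$ and supported on $[-11\delta,\ell_e]$.
- $\psi$ is odd. It equals $r/\varepsilon$ on $[0,\varepsilon]$, $1$ on $[\varepsilon,2\delta]$ and $0$ on $[3\delta,\infty)$, and is affine on $[2\delta,3\delta]$.

Set $B_e=0$ for stop edges, and otherwise
$$B_e=\chi_e(s_e+Mr_e)+\chi_e(s_e-Mr_e).$$
Take $M\ge1$ so large that each $B_e$ vanishes on $\Omega\cap\{|r_e|\ge\delta\}$, and put $\varepsilon=\delta/(10M)$. If both terms of $B_e$ are positive, the mean $s_e$ of their arguments lies in $(-11\delta,\ell_e)$. Hence
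$$0\le B_e\le2,\qquad B_e\le1\ \text{ whenever } s_e\notin(-11\delta,\ell_e).\tag{4.2}$$

Give each last edge and each stop edge a parameter $\xi_e\in[-\varepsilon,\varepsilon]$, and put $\xi_e=0$ for the other edges. Define
$$\mathbf V_\xi=\sum_e\Big(B_e\,\boldsymbol\tau_e-\tfrac32\,\psi(r_e-\xi_e)\,\boldsymbol\nu_e\Big).$$
The functions $\chi_e$ and $\psi$ need four and six neurons respectively, so the width is $14E+6N$. In $\Omega$, the term of $e$ vanishes unless $|r_e|<4\delta$. At any point of $\Omega$, at most one horizontal and one vertical edge are therefore active.

**Step 2: motion along an edge.** Let $e$ have positive length, and consider the tube
$$R_e=\{|r_e-\xi_e|\le\varepsilon,\ -9\delta\le s_e\le\ell_e-\delta\}.$$
There $M|r_e|\le\delta/5$, so $B_e=2$ and $\dot s_e\ge2-\frac32=\frac12$.

On the walls $r_e=\xi_e\pm\varepsilon$, the term of $e$ pushes inwards with speed $\frac32$. The only other normal velocity is $B_{e'}\boldsymbol\tau_{e'}$, where $e'$ is an active perpendicular edge. By the choice of $\delta$, the line of $e'$ meets $e$. There are three cases.

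- If $e'$ is not adjacent to $e$, the meeting point is at distance at least $100\delta$ from $e'$. Then $B_{e'}\le1$ by (4.2).
- If $e'$ follows $e$, then $|r_{e'}|\ge\delta$ and $B_{e'}=0$.
- If $e'$ precedes $e$, then $\boldsymbol\tau_{e'}$ points outwards on only one wall. On that wall $s_{e'}\ge\ell_{e'}$, because $|\xi_e|\le\varepsilon$. So $B_{e'}\le1$ there.

In every case the field points strictly inwards on both walls. A trajectory in $R_e$ thus stays there until it reaches $s_e=\ell_e-\delta$, which takes time at most $2(\ell_e+8\delta)$. Each input starts in the tube of its first edge.

**Step 3: turning.** Let $e'$ follow $e$, so that $r_{e'}=s_e-\ell_e$. The trajectory now has $r_{e'}=-\delta$ and $|s_{e'}|\le\delta/5$. As long as $-\delta\le r_{e'}\le\xi_{e'}-\varepsilon$ and $|s_{e'}|\le9\delta$, only $e$ and $e'$ are active, and
$$\dot r_{e'}=B_e+\tfrac32\ge\tfrac32,\qquad|\dot s_{e'}|\le\tfrac72.$$
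Within time $2\delta/3$ it reaches $r_{e'}=\xi_{e'}-\varepsilon$, with $|s_{e'}|<3\delta$. If $e'$ has positive length, the trajectory has entered $R_{e'}$ and Step 2 applies again.

**Step 4: exact arrival.** If $e'$ is a stop edge, the equations near the target are
$$\dot r_e=-\tfrac32\psi(r_e-\xi_e),\qquad\dot r_{e'}=B_e-\tfrac32\psi(r_{e'}-\xi_{e'}).$$
So the trajectory enters the square $|r_e-\xi_e|\le\varepsilon$, $|r_{e'}-\xi_{e'}|\le\varepsilon$. It never leaves, because $B_e\ge0$ everywhere and $B_e\le1$ on the side $r_{e'}=\xi_{e'}+\varepsilon\ge0$.

At some time $T_0$ independent of $\xi$, all $N$ points lie in their squares. Let $z(\xi)\in\mathbb R^{2N}$ list their coordinates $(r_e,r_{e'})$ at that time. The continuous map $\xi\mapsto\xi-z(\xi)$ sends $[-\varepsilon,\varepsilon]^{2N}$ into itself. By Brouwer's theorem, $z(\xi)=0$ for some $\xi$, and then every target is reached exactly. (A degree argument serves the same purpose in [4].)

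Each trajectory stays in the disc around its own arc, so the route is the prescribed one. Finally, multiply the field by $T_0/T$. ∎

### 4.3. Upper bounds

**Proposition 6.** *There is $C=C(X,Y,\omega)$ such that, for all admissible $L$ and all braids $\beta_0,\dots,\beta_{2L+1}$ at $X$,*
$$p(\beta_0\beta_1\cdots\beta_{2L+1},L)\le C\max_j\|\beta_j\|.$$

*Proof.* Steps 1 to 3 treat the case $L=0$, $X\cap Y=\emptyset$. They use curve diagrams, as in [17], and a drawing along a spine, in the spirit of [18]. Write $Z=X\cup Y$ and $K=\max(\|\beta_0\|,\|\beta_1\|)$.

**Step 1: disjoint arcs.** Fix disjoint closed topological discs $U$ and $U'$ containing $X$ and $Y$ in their interiors. Let $h_t$ be an isotopy from the identity, supported in $U\cup U'$, that traces a braid $\alpha^{-1}$ at $X$ and a braid $\alpha'$ at $Y$. If a system $\Gamma$ of disjoint arcs defines a route $\omega'$ from $X$ to $Y$, the homotopy $h_t(\Gamma)$ shows that $h_1(\Gamma)$ defines $\alpha\omega'\alpha'$. In particular, every route from $X$ to $Y$ is defined by disjoint arcs.

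Fix such a system $\Gamma$ for $\omega$, and take $\alpha=\beta_0$ and $\alpha'=\omega^{-1}\beta_1\omega$. Then $h_1(\Gamma)$ defines $\beta_0\beta_1\omega$. The map $h_1$ acts factor by factor on
$$\pi_1(\mathbb R^2\setminus Z)=\pi_1(U\setminus X)*\pi_1(U'\setminus Y).$$
By (T2), it multiplies word lengths by at most $O(K)$.

**Step 2: counting crossings.** Rotate the axes so that the points of $Z$ have distinct abscissas and distinct ordinates. Let $\Lambda$ be the graph of a bounded, continuous, piecewise affine function through $Z$. Call the components of $\Lambda\setminus Z$ *gates*. The dual graph $\Theta$, with two vertices and one edge per gate, is a deformation retract of $\mathbb R^2\setminus Z$.

Isotope $h_1(\Gamma)$ relative to $Z$ so that it crosses the gates transversally and as few times as possible. The curve $\Lambda$ cuts the arcs into chords. No chord joins a gate to the closure of the same gate, since an innermost such chord could be pushed across $\Lambda$.

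Suppose an arc has $k\ge1$ crossings. The boundary of a thin neighborhood of it then crosses gates $2k+4$ times, and never the same gate twice in a row. It gives a cyclically reduced loop in $\Theta$, which is shortest in its free homotopy class. That class is the image under $h_1$ of a fixed class, so $k=O(K)$ by Step 1.

**Step 3: straightening.** Replace each chord above $\Lambda$ by a vertical, a horizontal and a vertical segment. Place the horizontal segments above all of $\Lambda$, at distinct heights, with outer chords higher than the chords nested in them. Proceed symmetrically below $\Lambda$.

The new chords are disjoint and have the same ends, so the new system is isotopic to the old one. An arc with $k$ crossings now has $2k+3$ edges, and the lines in Lemma 5 are all distinct. That lemma gives width $O(K)$.

**Step 4: several layers.** Let $L\ge1$. Fix configurations $A$ and $A'$ disjoint from each other and from $X\cup Y$. Fix a route $\omega_0$ from $X$ to $A$ and a route $\zeta$ from $A$ to $A'$. Let $\omega_1,\dots,\omega_{L-1}$ be alternately $\zeta$ and $\zeta^{-1}$, and define $\omega_L$ by $\omega_0\cdots\omega_L=\omega$. With $\pi_0=1$ and $\pi_j=\omega_0\cdots\omega_{j-1}$,
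$$\beta_0\cdots\beta_{2L+1}\,\omega=\prod_{j=0}^{L}(\pi_j^{-1}\beta_{2j}\pi_j)(\pi_j^{-1}\beta_{2j+1}\pi_j)\,\omega_j.$$
Each $\omega_j$ joins disjoint configurations, and the pairs $(\pi_j,\omega_j)$ range over a finite set independent of $L$. Apply the case $L=0$ to each factor, on a time interval of length $T/(L+1)$. ∎

The next estimate is a finite-length form of the entropy bound of [11, 12].

**Lemma 7.** *Every braid satisfies $\|\beta\|\le N\varphi^{|\beta|}$.*

*Proof.* For an automorphism $A$, let $S_0$ and $S_1$ be the sums of the lengths of $A(u_j)$ over even and odd $j$. By (4.1), passing to $A\circ\sigma_i^{\pm1}$ leaves one of these sums unchanged and makes the other at most $S_0+S_1$. Since $1+\varphi^{-1}=\varphi$, the quantity $\max(S_0,S_1)+\varphi^{-1}\min(S_0,S_1)$ grows by a factor of at most $\varphi$. For the identity it is at most $N$. ∎

### 4.4. Lower bounds

A *height* for $X$, with constant $C_0$, is a real function $H$ on the isotopy classes of essential curves such that
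$$|H(c)-H(c')|\le\log\big(1+i(c,c')\big)+C_0.\tag{4.3}$$
The height that we use is the balance time of Masur and Minsky [19].

**Lemma 8.** *If $f$ is pseudo-Anosov on $\mathbb R^2\setminus X$ with stretch factor $\lambda$, there is a height satisfying $H(fc)=H(c)+\log\lambda$.*

*Proof.* Put $u=i(\cdot,\mathcal F^-)$, $v=i(\cdot,\mathcal F^+)$ and $H=\frac12\log(u/v)$. Then $u\circ f=\lambda u$ and $v\circ f=v/\lambda$, which gives the stated identity. It remains to prove (4.3).

By (T4), the set $\{u+v=1\}$ is compact. Choose finitely many curves $c_j$ that fill the surface. Every essential curve then satisfies $1\le\sum_ji(c,c_j)\le C\,(u+v)(c)$. The product $uv$ is $f$-invariant, and a power of $f$ moves any curve into $\{|H|\le\log\lambda\}$, where $uv$ is comparable to $(u+v)^2$. Hence $uv\ge a$ on essential curves, for some $a>0$.

There exist $A,a'>0$ such that
$$H(c)\ge A,\ \ H(c')\le-A\quad\Longrightarrow\quad i(c,c')\ge a'\,u(c)\,v(c').$$
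Otherwise we could find sequences with $H(c_k)\to\infty$, $H(c'_k)\to-\infty$ and $i\big(c_k/u(c_k),\,c_k'/v(c_k')\big)\to0$. By (T4), the two normalized sequences subconverge to positive multiples of $\mathcal F^+$ and $\mathcal F^-$. This contradicts $i(\mathcal F^+,\mathcal F^-)>0$.

Now suppose that $H(c)-H(c')\ge2A+\log\lambda$. Applying a power of $f$ to both curves, we may assume $H(c)\ge A$ and $H(c')\le-A$. Since $u=\sqrt{uv}\,e^{H}$ and $v=\sqrt{uv}\,e^{-H}$, we get $i(c,c')\ge aa'e^{H(c)-H(c')}$. Smaller differences are absorbed in $C_0$. ∎

A trajectory can spiral and cross a segment arbitrarily often. The width controls only how often the *direction* of crossing changes along the segment. The next lemma shows that this is enough. Its proof adapts the curve surgery of [20].

Let $\rho$ be an oriented simple arc from a point $\mathbf x\in X$ to $\infty$ that avoids the other points of $X$. Denote by $\hat\rho$ the boundary of a disc neighborhood of $\rho$ in $\mathbb S^2$ containing no further marked point. This curve is essential and is well defined up to isotopy.

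**Lemma 9.** *Let an essential curve $c$ cross $\rho$ transversally at finitely many points. Suppose that the signs of the crossings, read cyclically along $c$, change at most $K$ times. Then some essential curve $\tilde c$ satisfies $i(c,\tilde c)\le2K+1$ and $i(\tilde c,\hat\rho)\le2$.*

*Proof.* Removing a bigon deletes two terms from the cyclic sequence of signs, which cannot increase the number of changes. So we may assume that there are no bigons.

Cut $\mathbb S^2$ along $\rho$. The result is a disc bounded by two banks that meet at $\mathbf x$ and $\infty$. If $c$ meets $\rho$, it is cut into disjoint chords. Call a chord a *return* if both of its ends lie on the same bank, and a *passage* otherwise. Returns correspond to sign changes, so there are at most $K$ of them. Each return, together with the piece of bank between its ends, encloses a marked point, since there are no bigons.

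If there is no passage, $c$ crosses $\rho$ at most $K$ times, and $\tilde c=\hat\rho$ works.

Otherwise, number the crossings along $\rho$ starting from $\mathbf x$. Take a passage $J$, joining crossing $j$ on one bank to crossing $j'$ on the other. On the side of $J$ containing $\mathbf x$, the two banks carry $j-1$ and $j'-1$ chord ends. Passages contribute equally to both counts, so $|j-j'|\le2K$.

Let $\tilde c$ be the union of $J$ and the part of $\rho$ between its ends. This is a simple closed curve. After a small perturbation it meets $\rho$ once and $c$ at most $|j-j'|+1$ times. This gives both inequalities.

It remains to show that $\tilde c$ is essential. It separates $\mathbf x$ from $\infty$, and its sides correspond to those of $J$. Suppose that the side of $\mathbf x$ contains no other marked point. Then it contains no return. The passage nearest to $\mathbf x$ therefore joins the two copies of the first crossing. This passage is all of $c$ and encloses only $\mathbf x$, contradicting that $c$ is essential. The same argument applies on the side of $\infty$. ∎

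**Lemma 10.** *Let $\Psi_t$ be the flow of an autonomous field $\mathbf V$ of width $p$, and let $\tau>0$. Let $c$ and $c'$ be essential triangles for $X$ and $\Psi_\tau(X)$, respectively. Then there are essential curves $c_1,c_2,c_3$ for $X$ with*
$$i(c,c_1)\le27p,\qquad i(c_1,c_2)\le2,\qquad i(c_2,c_3)\le2,\qquad i(c_3,\Psi_\tau^{-1}c')\le27p.$$

*Proof.* **Step 1: general position.** Surround the points of $X$ by small disjoint closed discs that miss $c$ and $\Psi_\tau^{-1}c'$. A small perturbation of $\mathbf V$ changes the latter curve by a homotopy outside these discs. A small perturbation of $X$ is undone by a homeomorphism supported in them. It thus suffices to prove the lemma after such perturbations.

Following Duff [21], let $\mathbf V_\alpha$ be the field obtained by rotating every vector of $\mathbf V$ through an angle $\alpha\in(-1,1)$. It still has width $p$. A nonconstant closed orbit of $\mathbf V_\alpha$ is crossed transversally, always in the same direction, by every other $\mathbf V_{\alpha'}$. A given point therefore lies on a nonconstant closed orbit for at most one value of $\alpha$. Also, every orbit has zero area.

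By Fubini's theorem, for almost every $(\alpha,X)$ the points of $X$ lie on distinct orbits, none of which is nonconstant and closed. We may thus assume that the sets $\gamma_{\mathbf x}=\{\Psi_t(\mathbf x):0\le t\le\tau\}$, $\mathbf x\in X$, are disjoint, and that each is a point or a simple $C^1$ arc.

**Step 2: a curve that no point crosses.** Let $\mathbf z$ be a highest point of the union of these sets, say $\mathbf z\in\gamma_{\mathbf x}$. Let $R$ be the vertical half-line going up from $\mathbf z$. The tree $\gamma_{\mathbf x}\cup R\cup\{\infty\}$ misses the other trajectories, so it has a closed disc neighborhood in $\mathbb S^2$ that also misses them. Let $c_2$ be the boundary of that disc. No trajectory meets $c_2$. Hence $\Psi_t^{-1}c_2$ is an isotopy from $c_2$ to $\Psi_\tau^{-1}c_2$ in $\mathbb R^2\setminus X$.

Let $\rho$ and $\rho'$ be the arcs of the tree that lead to $\infty$ from $\mathbf x$ and from $\Psi_\tau(\mathbf x)$. The curve $c_2$ represents $\hat\rho$ for the configuration $X$, and $\hat\rho'$ for $\Psi_\tau(X)$.

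**Step 3: counting sign changes.** By Sard's theorem for $C^1$ functions of one variable, a small generic translation makes $c$ transverse to $\rho$, with no crossing at a corner of either curve.

On the trajectory part of $\rho$, the sign of a crossing is, up to one global sign, that of $\mathbf V\cdot\boldsymbol\nu$, where $\boldsymbol\nu$ is the outer normal of $c$. On each side of the triangle this function is continuous and piecewise affine with at most $p$ breakpoints. It therefore changes sign at most $p+1$ times on that side. The corners of the triangle add at most three changes. The half-line $R$ adds at most two crossings, hence at most four changes.

Lemma 9 applies with $K=3p+10$ and gives $c_1$, since $2K+1\le27p$. The same argument for $c'$ and $\rho'$ gives a curve for $\Psi_\tau(X)$, and we let $c_3$ be its preimage under $\Psi_\tau$. ∎

**Proposition 11.** *Let $H$ be a height with constant $C_0$ for a configuration $X$ of at least three points. Consider a control of width $p$ with at most $L$ switches. If $c$ and $c'$ are essential triangles for $X$ and $\Phi_T(X)$, then*
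$$|H(c)-H(\Phi_T^{-1}c')|\le(L+1)\,(2\log p+4C_0+9).$$

*Proof.* Choose $0=t_0<\dots<t_{L+1}=T$ so that the control is constant between consecutive times. Choose essential triangles $\Delta_j$ for $\Phi_{t_j}(X)$, with $\Delta_0=c$ and $\Delta_{L+1}=c'$. Apply Lemma 10 on $(t_j,t_{j+1})$ and pull the resulting curves back by $\Phi_{t_j}$. By (4.3),
$$|H(\Phi_{t_j}^{-1}\Delta_j)-H(\Phi_{t_{j+1}}^{-1}\Delta_{j+1})|\le2\log(28p)+2\log3+4C_0\le2\log p+4C_0+9.$$
Sum over $j$. ∎

### 4.5. Proofs of Theorems 1 and 3

*Proof of Theorem 3.* For the upper bound, split $\beta^n$ into $2(L+1)$ powers with exponents at most $\lceil n/(2L+2)\rceil$. Then apply Proposition 6 and (T3).

For the lower bound we may assume $\lambda>1$. Put $f=g_\beta$, take $k$ as in (T3), and choose a piece with stretch factor $\lambda^k$. Keep the marked points in this piece and one marked point in each complementary disc, keeping $\infty$ in particular. This gives a subset $X'\subset X$, of at least three points, such that $f^k$ is pseudo-Anosov on $\mathbb R^2\setminus X'$ with stretch factor $\lambda^k$. Let $H$ be the height from Lemma 8.

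Fix essential triangles $c$ for $X'$ and $c_r$ for $g_\omega f^r(X')$, $0\le r<k$. Suppose that a control realizes $\beta^n\omega$, and write $n=qk+r$. By (T1), $\Phi_T^{-1}c_r$ is isotopic to $f^{-qk}(f^{-r}g_\omega^{-1}c_r)$. Hence
$$H(c)-H(\Phi_T^{-1}c_r)=n\log\lambda+O(1).$$
Proposition 11 gives $n\log\lambda\le2(L+1)\log(Cp)$, as required. ∎

*Proof of Theorem 1 and Corollary 2.* If $|\beta|\le n$, split a shortest word for $\beta$ into $2(L+1)$ blocks of length at most $\lceil n/(2L+2)\rceil$. Proposition 6 and Lemma 7 give the upper bound. For the lower bound, apply Theorem 3 to $\sigma_1\sigma_2^{-1}$, whose dilatation is $\varphi^2$. Its power with exponent $3\lfloor n/6\rfloor$ is pure and has at most $n$ crossings. The cases $n<6$ are absorbed in the constant. Corollary 2 follows by taking logarithms in (2.1). ∎

### 4.6. Proof of Theorem 4

Let $X=\{(-1,0),(0,0),(1,0)\}$, and let $S$ be the union of the closed axis-parallel squares of side $1/2$ centered at these points. Let $g$ be the trapezoid equal to $1$ on $[-\frac14,\frac14]$ and supported on $[-\frac34,\frac34]$. For $j\in\{-1,0\}$ and a common choice of sign, consider the shears
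$$x^{(2)}\mapsto x^{(2)}\pm\big(g(x^{(1)}-j)-g(x^{(1)}-j-1)\big),$$
$$x^{(1)}\mapsto x^{(1)}\pm\big(g(x^{(2)}-1)-g(x^{(2)}+1)\big).$$
Each is a composition of finitely many commuting flows of width one. Applying the first, the second and the first again exchanges $(j,0)$ and $(j+1,0)$ by a half-turn, whose direction depends on the sign. It also permutes the squares of $S$ by translations.

Compose two such exchanges to represent $\sigma_1\sigma_2^{-1}$. Then apply the four flows $\dot{\mathbf x}=\mp(\pm x^{(k)}-2)_+\mathbf e_k$, $k=1,2$, for long enough to bring the image of $Q$ back into $Q$. These flows fix $S$. The resulting map $F$ satisfies $F(Q)\subset Q$, $F(S)=S$ and, after rescaling time, assertion 1. On $\mathbb R^2\setminus X$ it is isotopic to a pseudo-Anosov map with stretch factor $\varphi^2$. Let $H$ be its height from Lemma 8.

Let $c\subset Q$ be the triangle with vertices $(-3,0)$ and $(\frac12,\pm2)$. It misses $S$ and encloses exactly two of the squares. The curve $F^n(c)$ also misses $S$, so it stays at distance at least $1/4$ from $X$.

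Assume that $\sup_Q|\Phi_T-F^n|<1/10$. Each open disc of radius $1/10$ centered at a point of $X$ contains exactly one point of $\Phi_T(X)$. In particular, $c$ is essential for $\Phi_T(X)$. Choose a homeomorphism $h$ supported in these discs such that $G=h\circ\Phi_T$ preserves $X$. Then $H\circ G$ is a height for $X$ with the same constant $C_0$.

The straight-line homotopy from $F^n(c)$ to $\Phi_T(c)$ avoids the three discs. Hence $G(c)=\Phi_T(c)$, and this curve is isotopic to $F^n(c)$ in $\mathbb R^2\setminus X$. Also $G(\Phi_T^{-1}c)=h(c)=c$. Proposition 11, applied to $H\circ G$ with $c'=c$, yields
$$2n\log\varphi=|H(F^nc)-H(c)|\le(L+1)(2\log p+4C_0+9).$$
This is assertion 2. ∎
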